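# Solving SQRT-Lasso from an Optimal Number of Design Entries under Sparse Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearly convergent solvers for the SQRT-Lasso pass over the $n\times d$ design many times. We determine how much of the design has to be read. Suppose that $n\le d$, the coefficient vector is $s$-sparse, the normalized design has a bounded sparse condition number, the regularization parameter $\lambda$ dominates the noise, and $s\lambda^2$ is small. Given $s$ and bounds on the sparse eigenvalues, our randomized algorithm converges linearly to the exact minimizer with probability $1-\delta$, and its whole run reads $O(d\lambda^{-2}\log(s/\delta))$ entries of the design. This number depends on neither the accuracy $\varepsilon$ nor the signal-to-noise ratio (SNR). The remaining arithmetic is $O(ns\log(\mathrm{SNR}/\varepsilon))$. For the usual $\lambda\asymp\sqrt{\log d/n}$, the algorithm reads $O(nd\log(s/\delta)/\log d)$ entries, a vanishing fraction of the design when $s/\delta=d^{o(1)}$. We prove a matching worst-case lower bound for $\lambda\ge24\sqrt{\log d/n}$ and $1/d\le\delta\le1/16$.

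## 1 Introduction

Let a response $y\in\mathbb R^n$ be generated from a design $X\in\mathbb R^{n\times d}$ by
$$y=X\theta^*+\xi,$$
where $\theta^*$ has at most $s$ nonzero entries and the entries of the noise $\xi$ have standard deviation $\sigma$. The Lasso (Tibshirani, 1996) estimates $\theta^*$ at the rate $\sigma\sqrt{s\log d/n}$, but its penalty must be proportional to $\sigma$. The SQRT-Lasso of Belloni et al. (2011),
$$\hat\theta=\arg\min_\theta\mathcal F(\theta),\qquad \mathcal F(\theta)=\frac1{\sqrt n}\|y-X\theta\|_2+\lambda\|\theta\|_1,\tag{1.1}$$
reaches the same rate with $\lambda\asymp\sqrt{\log d/n}$ for every $\sigma$. The price is a nonsmooth loss.

Li et al. (2016, Theorem 3.4) showed that this price is small. Their pathwise smoothing algorithm starts with a sublinearly convergent phase. In its second phase, each stage takes a number of iterations proportional to a restricted condition number $\kappa$ and logarithmic in the accuracy. Every iteration evaluates a full gradient, at cost $\Theta(nd)$. The revised version (Li et al., 2019) reports local costs of $O(nd\log(1/\varepsilon))$ for proximal gradient descent and $O(snd\log\log(1/\varepsilon))$ for proximal Newton.

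Other work has improved iteration counts. Lin and Xiao (2015) accelerated the Lasso homotopy of Xiao and Zhang (2013). Restarts (Adcock et al., 2023; Ding and Wang, 2023) and reweighting (Mayrink Verdun et al., 2024) give global linear rates for nonsmooth recovery problems, down to an error determined by the noise. Safe screening discards columns once a duality gap is small (Fercoq et al., 2015; Ndiaye et al., 2017). All these methods multiply by the entire design, repeatedly.

Sampling methods can avoid reading the entire design (Clarkson et al., 2012; Hazan and Koren, 2012), but their cost grows polynomially in $1/\varepsilon$. For $\ell_1$-constrained least squares without structural assumptions, this growth is unavoidable (Chen and de Wolf, 2023). Murata and Suzuki (2018) and Saad et al. (2020) estimate $\theta^*$ or its support from partly observed random rows. They do not compute the minimizer of a given instance.

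We show that sampling is compatible with linear convergence to the exact minimizer. For bounded $\kappa$, $n\le d$, and under the assumptions of §3, our results are as follows.

**(I)** A randomized algorithm solves (1.1) to any accuracy from $O(d\lambda^{-2}\log(s/\delta))$ entries of $X$, with probability $1-\delta$. It has no sublinearly convergent phase.

**(II)** In the statistical setting of Li et al. (2016), its total arithmetic is
$$O\Big(nd\,\frac{\log(s/\delta)}{\log d}+ns\log\frac{4\|y\|_2}{\varepsilon\|\xi\|_2}\Big).\tag{1.2}$$
For $\delta\ge1/d$, the first term is at most the cost of a constant number of gradients. If $s/\delta=d^{o(1)}$, it is of smaller order than the cost of one gradient. The second term does not involve $d$.

**(III)** For $\lambda\ge24\sqrt{\log d/n}$ and $1/d\le\delta\le1/16$, the bound in (I) is optimal in the worst case, up to a constant factor. Deterministic algorithms must read at least half of $X$.

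We know of no earlier guarantee for solving (1.1) to arbitrary accuracy from $o(nd)$ entries. Unlike the method of Li et al. (2016), ours needs an upper bound $s$ on the sparsity and bounds on the sparse eigenvalues. It does not need $\sigma$. Our absolute constants are large, and we report no experiments.

Several ingredients are borrowed. The inner product estimator is that of Clarkson et al. (2012). Applying it to differences from a reference point follows Johnson and Zhang (2013) and Carmon et al. (2019). Sequential tests are known to replace $\log d$ by $\log s$ in adaptive sensing (Malloy and Nowak, 2014; see also Haupt et al., 2011), and our lower bound adapts a change of measure from Castro (2014). The initialization adapts Zhang's (2011) counting argument for orthogonal matching pursuit. The decreasing thresholds follow Xiao and Zhang (2013), and the final thresholding map is that of Bunea et al. (2014). Our contribution is to reproduce an infinite sequence of exact thresholding steps at a finite, optimal sampling cost.

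**Notations:** We write $A=X/\sqrt n$, $b=y/\sqrt n$, $e=\xi/\sqrt n$, $\bar\sigma=\|e\|$ and $r(\theta)=b-A\theta$. Unmarked norms are Euclidean. The $j$-th column of $A$ is $A_j$, and $A_J$ is the submatrix with columns in $J$. The support of $\theta^*$ is $S^*$, and $\mathbf 1_J$ is the indicator vector of $J$. Soft thresholding at level $a$ is $\operatorname{soft}_a$. We put
$$\mathcal H(v,\beta)=\{j:|A_j^\top v|>\beta\}.$$
We assume $d\ge2$ and $s\ge1$. Reading an entry, a real arithmetic operation and a uniform random draw each have unit cost. Constants in $O(\cdot)$ are absolute unless we say otherwise.

## 2 Algorithm

The algorithm combines (I) sequential screening, (II) greedy initialization, and (III) pathwise thresholding.

(I) **Sequential screening** finds $\mathcal H(v,\beta)$ without computing $A^\top v$. Draw a row $i$ with probability $v_i^2/\|v\|^2$. Then
$$A_{ij}\|v\|^2/v_i\tag{2.1}$$
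is an unbiased estimate of $A_j^\top v$ that reads one entry. Algorithm 1 feeds such samples to a sequential test, which discards most columns early and evaluates the others exactly.

> **Algorithm 1:** $\mathrm{Screen}(v,\beta,\ell)$.
>
> If $\|v\|\le\beta$, return $\emptyset$. Otherwise let $M=\lceil64\|v\|^2/\beta^2\rceil$. For each column $j$, start a counter at $\ell$ and repeat the following until $j$ is kept or discarded.
>
> 1. If $M$ more samples would bring the number drawn for this column above $n$, compute $A_j^\top v$ exactly. Keep $j$ if $|A_j^\top v|>\beta$, and discard it otherwise.
> 2. Otherwise average $M$ fresh samples of (2.1). Add one to the counter if the average has absolute value at least $3\beta/4$, and subtract one if not. Discard $j$ if the counter reaches zero.
>
> Return the kept indices.

(II) **Greedy initialization** brings the residual down to the noise level by gradient steps on a growing set $W$. It looks for $k$ new columns at a cost proportional to $k$, and doubles $k$ only when necessary. Many steps may be needed when the SNR is large, but the values of $k$ have a sum that does not depend on the SNR.

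(III) **Pathwise thresholding** iterates the map
$$\mathcal T_\tau(\theta)=\operatorname{soft}_{\tau/\rho_+}\big(\theta+A^\top r(\theta)/\rho_+\big),$$
first with decreasing values of $\tau$, and then with $\tau=\lambda\|r(\theta)\|$. Here $\rho_+$ is an upper sparse eigenvalue bound, defined in §3. A zero coordinate stays zero unless $|A_j^\top r(\theta)|>\tau$. It therefore suffices to maintain a set $\mathcal C$ that contains all such $j$. We screen the residual itself once per level of the path. Otherwise we screen only its changes, and these eventually become too small to require any sampling.

> **Algorithm 2:** Screened thresholding for (1.1). Throughout, $r$ is the residual of the current $\theta$, and $C_1$ is a large absolute constant.
>
> **Input:** $y$, access to $X$, and $\lambda,s,\rho_-,\rho_+,\delta$.
>
> **Initialize:** $\theta=0$, $W=\emptyset$, $\kappa=\rho_+/\rho_-$, $\ell=\lceil\log_3(C_1\kappa^3s/\delta)\rceil$, $N=\lceil\log_2(\sqrt{\rho_-/s}/\lambda)\rceil$.
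>
> **Phase I.** Try $k=0,1,2,4,\dots,2^{\lceil\log_2s\rceil}$ in order.
> - If $k=0$, let $V=\emptyset$. Otherwise let $V$ be the first $k$ indices of $\mathrm{Screen}\big(r,\|r\|\sqrt{\rho_-/(16k)},\ell\big)\setminus W$, or all of them if there are fewer.
> - If $\|A_{W\cup V}^\top r\|^2\ge\rho_-\|r\|^2/16$, accept $k$. Set $W\leftarrow W\cup V$, then $\theta_W\leftarrow\theta_W+A_W^\top r/\rho_+$, and restart from $k=0$.
>
> When no $k$ is accepted, set $\hat\sigma=\|r\|$ and end the phase.
>
> **Phase II.** For $K=N,N-1,\dots,1$: set $\tau_K=2^K\lambda\hat\sigma$ and $\mathcal C\leftarrow\mathrm{Screen}(r,\tau_K/2,\ell+K)$, and run $\mathrm{Stage}(\tau_K,\tau_K/4,\ell+K)$.
>
> **Phase III.** Set $\tau_0=\lambda\|r\|$ and $\mathcal C\leftarrow\mathrm{Screen}(r,\tau_0/2,\ell)$. For $i=1,2,\dots$, run $\mathrm{Stage}(\lambda\|r\|,2^{-i}\tau_0/4,\ell)$, recomputing the threshold $\lambda\|r\|$ before every step.
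>
> **Stage$(\tau,\beta,\ell')$.** Set $r_{\rm ref}\leftarrow r$ and $\mathcal C_{\rm ref}\leftarrow\mathcal C$. Repeat $\lceil3\kappa\rceil$ times:
> - Replace the coordinates of $\theta$ in $\mathcal C\cup\operatorname{supp}\theta$ by those of $\mathcal T_\tau(\theta)$.
> - Set $\mathcal C\leftarrow\mathcal C_{\rm ref}\cup\mathrm{Screen}(r-r_{\rm ref},\beta,\ell')$.

## 3 Computational and Statistical Analysis

Our computational results use two deterministic assumptions.

**Definition 3.1.** The numbers $\rho_-,\rho_+$ are *sparse eigenvalue bounds at level $m$* if
$$\rho_-\|v\|^2\le\|Av\|^2\le\rho_+\|v\|^2\qquad\text{whenever }\|v\|_0\le m.$$
We write $\kappa=\rho_+/\rho_-$.

**Assumption 3.2.** We have $\|\theta^*\|_0\le s$, $e\neq0$ and $\lambda\ge6\|A^\top e\|_\infty/\bar\sigma$.

The gradient of the loss at $\theta^*$ is $-A^\top e/\bar\sigma$. So this is the condition on $\lambda$ in Assumption 3.2 of Li et al. (2016), for the unsmoothed loss.

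**Assumption 3.3.** All columns satisfy $\|A_j\|\le1$. The numbers $0<\rho_-\le1\le\rho_+$ are sparse eigenvalue bounds at level $m=\lceil C_0\kappa^2s\rceil$, where $C_0=2\cdot10^6$. Moreover, $m\lambda^2\le\rho_-/2$.

Li et al. (2016) also work at a sparsity level of order $\kappa^2s$, but state their condition through the local curvature of the loss. In §3.2 we verify ours in the setting in which they verify theirs.

### 3.1 Computational Theory

**Theorem 3.4.** *Suppose Assumptions 3.2 and 3.3 hold, and let $0<\delta\le1/2$. Then (1.1) has a unique minimizer $\hat\theta$. With probability at least $1-\delta$ over the randomness of Algorithm 2, all of the following hold.*

**Entries:** *The entire run reads at most $Q$ distinct entries of $X$, where*
$$Q=O\Big(\frac{\log(2\kappa)}{\lambda^2}\Big(d\log\frac{\kappa s}{\delta}+\rho_+n\Big)\Big).$$

**Convergence:** *Phase I takes $O(\kappa\log(4\|y\|/\|\xi\|))$ steps, and Phase II takes $O(\kappa N)$ steps. After $t$ steps of Phase III,*
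$$\max\big\{\|\theta^{(t)}-\hat\theta\|,\ \mathcal F(\theta^{(t)})-\mathcal F(\hat\theta)\big\}\le\bar\sigma\Big(1-\frac1{2\kappa}\Big)^t,\qquad\|\theta^{(t)}-\theta^*\|\le\frac{16\lambda\bar\sigma\sqrt s}{\rho_-}.$$

**Identification:** *After $O(\kappa\log(2\kappa s))$ steps of Phase III, no new entry is read. The set $\mathcal C$ is then fixed, has $O(\kappa^2s)$ elements, and contains the support of $\hat\theta$.*

**Arithmetic:** *For every $\varepsilon\in(0,1)$, accuracy $\varepsilon\bar\sigma$ is reached within*
$$O\Big(Q+\kappa^3ns\log\frac{4\|y\|}{\varepsilon\|\xi\|}\Big)\quad\text{operations.}$$

The contraction factor has the same form, $1-\Theta(1/\kappa)$, as in the second phase of Li et al. (2016). The difference is in the part of the cost that is proportional to $d$. It is paid once, and it depends on $\kappa$ only through logarithms.

We next show that this part is necessary. Fix $(n,d,s,\lambda)$. Let $\mathcal P$ be the set of pairs $(X,y)$ that satisfy Assumptions 3.2 and 3.3 for some $\theta^*$, with $\rho_-=1/4$ and $\rho_+=1$. A solver receives $y$ and these parameters for free, and reads entries of $X$ adaptively. We call it *$\delta$-correct* if, on every instance in $\mathcal P$, its output satisfies $\|\theta-\hat\theta\|_\infty\le\lambda\|b\|/5$ with probability at least $1-\delta$.

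**Theorem 3.5.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $n\le d$, $\lambda\ge24\sqrt{\log d/n}$, $s\lambda^2\le c_0$ and $1/d\le\delta\le1/16$, and consider any $\delta$-correct solver.*

*(i) On some instance in $\mathcal P$, it reads at least $c_1d\lambda^{-2}\log(s/\delta)$ entries in expectation.*

*(ii) Under some Gaussian linear model, it reads at least $c_1d\lambda^{-2}\log(s/\delta)/\log(n\lambda^2)$ entries in expectation. The model has i.i.d. rows $N(0,\Sigma)$ with $I/2\preceq\Sigma\preceq I$, an $s$-sparse coefficient vector, and Gaussian noise independent of the design.*

*(iii) If it is deterministic, it reads at least $nd/2$ entries on some instance in $\mathcal P$.*

Stop Algorithm 2 after $O(\log(1/\lambda))$ steps of Phase III, or earlier if it exceeds its budget $Q$. Since $\bar\sigma\le2\|b\|$ by Lemma A.2, this solver is $\delta$-correct. Hence, in the range of Theorem 3.5, the number of entries needed on $\mathcal P$ is
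$$\Theta\big(d\lambda^{-2}\log(s/\delta)\big).$$
This holds at the coarse accuracy $\lambda\|b\|/5$ and at every finer accuracy. For Gaussian models with $\lambda\asymp\sqrt{\log d/n}$, our upper and lower bounds differ by a factor $\log\log d$.

### 3.2 Statistical Theory

We now take the design and noise conditions used by Li et al. (2016).

**Assumption 3.6.** All columns satisfy $\|X_j\|\le\sqrt n$. For fixed positive constants $\psi_{\min},\psi_{\max},\varphi_{\min},\varphi_{\max}$ and all $v$,
$$\psi_{\min}\|v\|^2-\varphi_{\min}\frac{\log d}n\|v\|_1^2\le\frac{\|Xv\|^2}n\le\psi_{\max}\|v\|^2+\varphi_{\max}\frac{\log d}n\|v\|_1^2.$$
The noise is independent of $X$ and has i.i.d. entries, with $\mathbb E\xi_i^2=\sigma^2>0$ and $\mathbb E\exp(t\xi_i)\le\exp(\sigma^2t^2/2)$ for all $t$.

**Theorem 3.7.** *Suppose Assumption 3.6 holds, $n\le d$, and $\|\theta^*\|_0\le s\le cn/\log d$. Take $\lambda=24\sqrt{\log d/n}$, $\rho_-=\min\{\psi_{\min}/2,1\}$, $\rho_+=\max\{2\psi_{\max},1\}$ and $0<\delta\le1/2$. With probability at least $1-\delta-2/d-\exp(-n/64)$, the conclusions of Theorem 3.4 hold with*
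$$Q=O\big(nd\log(s/\delta)/\log d\big)$$
*and with total arithmetic (1.2). Every iterate of Phase III satisfies $\|\theta^{(t)}-\theta^*\|=O(\bar\sigma\sqrt{s\log d/n})$. Here $c>0$ and the implied constants depend only on the four constants of Assumption 3.6.*

If the sparsity is unknown, one can use the largest admissible $s$. This replaces $\log(s/\delta)$ by at most $\log(n/\delta)$, which still gives $Q=o(nd)$ when $n/\delta=d^{o(1)}$.

## 4 Extension to Sparse Precision Matrix Estimation

The TIGER estimator (Liu and Wang, 2017) rescales the columns of $X$ to have norm $\sqrt n$ and regresses each column on the others by (1.1). We can solve all $d$ regressions at essentially the classical cost of forming the sample covariance matrix.

**Theorem 4.1.** *Let the rows of $X$ be i.i.d. $N(0,\Sigma)$, where $\Sigma^{-1}$ has at most $s$ nonzero entries per column and condition number at most $\kappa_\Theta$. Suppose $Cs\log d\le n\le d$. Take $\lambda=6\sqrt{5\log d/n}$, $\rho_+=1/\rho_-=4\kappa_\Theta$ and $\delta=d^{-2}$. With probability $1-O(d^{-1/2})$, Algorithm 2 solves all $d$ regressions to Euclidean accuracy $\varepsilon\in(0,1)$ in $O(nd^2+nds\log(2/\varepsilon))$ operations. Here $C$ and the implied constants depend only on $\kappa_\Theta$.*

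## A Intermediate Results of Theorem 3.4

Assumptions 3.2 and 3.3 are in force in Appendices A, B and E. The lemmas below are proved in Appendix E.

For a call $\mathrm{Screen}(v,\beta,\ell)$, put
$$q=\|v\|^2/\beta^2,\qquad h=|\mathcal H(v,\beta/2)|.$$
The call is *void* if $q\le1$. A void call reads nothing, and its answer $\emptyset$ equals $\mathcal H(v,\beta)$ because $\|A_j\|\le1$. The first lemma covers the other calls.

**Lemma A.1.** *With probability at least $1-(h+1)3^{-\ell}$, a nonvoid call returns $\mathcal H(v,\beta)$ using $O(d\ell q+nh)$ reads and $O(d\ell q+nh+n)$ operations.*

The second lemma bounds $h$ and shows that sparse vectors cannot fit the noise.

**Lemma A.2.** *(i) If $\rho_+\|v\|^2/\beta^2\le m$, then $|\mathcal H(v,\beta)|\le\rho_+\|v\|^2/\beta^2$. In particular, $h\le4\rho_+q$ whenever $4\rho_+q\le m$.*

*(ii) If $\|\theta-\theta^*\|_0\le m$, then $\|r(\theta)\|\ge\bar\sigma/2$ and $\|\theta-\theta^*\|\le2\|r(\theta)\|/\sqrt{\rho_-}$.*

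The *ideal run* of Algorithm 2 is the deterministic run in which every call returns $\mathcal H(v,\beta)$. The next lemma is the reason why the number of reads does not depend on the SNR.

**Lemma A.3.** *In the ideal run, Phase I makes at most $32\kappa\log(2\|b\|/\bar\sigma)$ steps, and $|W|\le271\kappa^2s$ throughout. The values of $k$ in all its calls sum to $O(\kappa^2s)$. At its end,*
$$\bar\sigma/2\le\hat\sigma\le4\bar\sigma,\qquad\|\theta-\theta^*\|\le2\hat\sigma/\sqrt{\rho_-}.$$

We call $\theta$ *sparse* if it has at most $\tilde s=\lceil512\kappa^2s\rceil$ nonzero entries outside $S^*$. Note that $s+4\tilde s\le m$. Thresholding preserves this property near $\theta^*$.

**Lemma A.4.** *Let $\tau\ge0.9\lambda\bar\sigma$, and let $\theta$ be sparse with $\|\theta-\theta^*\|\le18\sqrt s\,\tau/\rho_-$. Then $\mathcal T_\tau(\theta)$ is sparse, and*
$$\|\mathcal T_\tau(\theta)-\theta^*\|\le\Big(1-\frac1\kappa\Big)\|\theta-\theta^*\|+\frac{1.2\sqrt s\,\tau}{\rho_+},\qquad|\mathcal H(r(\theta),\tau/4)|\le360^2\kappa^2s\le m.$$

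Finally, let $R=16\lambda\bar\sigma\sqrt s/\rho_-$, let $\mathcal B$ be the set of sparse $\theta$ with $\|\theta-\theta^*\|\le R$, and let $\mathcal T(\theta)=\mathcal T_{\lambda\|r(\theta)\|}(\theta)$.

**Lemma A.5.** *We have $R\le\bar\sigma/10$, and $0.9\bar\sigma\le\|r(\theta)\|\le1.1\bar\sigma$ on $\mathcal B$. The map $\mathcal T$ sends $\mathcal B$ into itself and is a contraction there with factor $1-1/(2\kappa)$. Its fixed point $\hat\theta$ is the unique minimizer of $\mathcal F$. On $\mathcal B$ we have $\mathcal F(\theta)-\mathcal F(\hat\theta)\le2\|\theta-\hat\theta\|$.*

## B Proof of Theorem 3.4

**Step 1: The trajectory with full steps.** Start from the ideal output of Phase I, and suppose for now that Phases II and III update all coordinates.

By Lemma A.3, the starting point is sparse, and $\tau_K\ge2^{K-1}\lambda\bar\sigma$ for $K\ge1$. Also $\tau_N\ge\hat\sigma\sqrt{\rho_-/s}$, so the starting point is within $2\sqrt s\,\tau_N/\rho_-$ of $\theta^*$.

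Suppose stage $K$ of Phase II starts at a sparse point with
$$\|\theta-\theta^*\|\le4\sqrt s\,\tau_K/\rho_-.\tag{B.1}$$
By Lemma A.4, sparsity and (B.1) persist through the stage. After $\lceil3\kappa\rceil$ steps the error is at most
$$\big(4\exp(-3)+1.2\big)\sqrt s\,\tau_K/\rho_-\le2\sqrt s\,\tau_K/\rho_-.$$
This gives (B.1) for the next stage. Since $\tau_1\le8\lambda\bar\sigma$, Phase II ends in $\mathcal B$.

By Lemma A.5, Phase III stays in $\mathcal B$, and $\|\theta^{(t)}-\hat\theta\|\le2R(1-1/(2\kappa))^t$. This gives the convergence claims for the trajectory. As $(1-1/(2\kappa))^{3\kappa}\le1/4$, we also have, throughout stage $i$ of Phase III,
$$\|\theta-\hat\theta\|\le2R\,4^{1-i}.\tag{B.2}$$

**Step 2: The ideal run follows this trajectory.** We use induction on the steps. It suffices to show that before each step, $|A_j^\top r|$ is at most the current threshold for every $j\notin\mathcal C$. The full step then leaves all coordinates outside $\mathcal C\cup\operatorname{supp}\theta$ at zero.

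In stage $K$ of Phase II, such a $j$ satisfies
$$|A_j^\top r|\le|A_j^\top r_{\rm ref}|+|A_j^\top(r-r_{\rm ref})|\le\tau_K/2+\tau_K/4.$$
In Phase III, write $r$ as the first residual of the phase, plus its change over each completed stage, plus its change so far in the current stage. Each of these vectors has been screened, and $\mathcal C$ contains all the answers. So for $j\notin\mathcal C$,
$$|A_j^\top r|\le\frac{\tau_0}2+\sum_{i\ge1}\frac{2^{-i}\tau_0}4\le0.825\lambda\bar\sigma<0.9\lambda\bar\sigma\le\lambda\|r\|.\tag{B.3}$$

**Step 3: The calls of the ideal run.** Their parameters are bounded as follows.

| Call | $q$ | $h$ |
|---|---|---|
| Phase I, value $k$ | $16k/\rho_-$ | $\le64\kappa k$ |
| Phase II, before stage $K$ | $O(4^{-K}\lambda^{-2}+\kappa s/\rho_-)$ | $O(\kappa^2s)$ |
| Phase II, inside a stage | $\le1024\,\kappa s/\rho_-$ | $O(\kappa^2s)$ |
| Phase III, first call | $4\lambda^{-2}$ | $O(\kappa^2s)$ |
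| Phase III, inside stage $i$ | $\le1.3\cdot10^6\,4^{-i}\kappa s/\rho_-$ | $O(4^{-i}\kappa^2s)$ |

For the second and third rows, (B.1) gives $\|r\|\le\bar\sigma+4\sqrt{\rho_+s}\,\tau_K/\rho_-$ and $\|r-r_{\rm ref}\|\le8\sqrt{\rho_+s}\,\tau_K/\rho_-$. For the last row, (B.2) gives $\|r-r_{\rm ref}\|\le16\sqrt{\rho_+}R\,4^{-i}$, while $\beta\ge0.225\cdot2^{-i}\lambda\bar\sigma$. The bounds on $h$ in the second and fourth rows come from Lemma A.4. In the other rows $4\rho_+q\le m$, so Lemma A.2(i) applies.

Since $1/\rho_-\le\kappa$, all calls are void after $O(\log(2\kappa s))$ stages of Phase III. From then on $\mathcal C$ is fixed. Summing the last two rows shows that $|\mathcal C|=O(\kappa^2s)$ throughout Phase III. Every column used in a step was read in full when it was first kept, so no new entries are read. Passing to the limit in (B.3) gives $|A_j^\top r(\hat\theta)|<\lambda\|r(\hat\theta)\|$ for $j\notin\mathcal C$, and hence $\hat\theta_j=0$.

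**Step 4: Probability.** As long as all earlier calls have succeeded, the next call has the same arguments as in the ideal run. By Lemma A.1, the probability that some call fails is at most the sum of $(h+1)3^{-\ell'}$ over the nonvoid calls of the ideal run, where $\ell'$ is the counter parameter of the call.

Phase I contributes $O(\kappa^3s)3^{-\ell}$ by Lemma A.3. Stage $K$ of Phase II contributes $O(\kappa^3s)3^{-\ell-K}$. Phase III contributes $O(\kappa^3s)3^{-\ell}$. The total is at most $\delta$ when $C_1$ is large enough.

**Step 5: Cost.** Put $x=\kappa^2s\lambda^2/\rho_-\in(0,1)$, so that $\kappa^2s/\rho_-=x\lambda^{-2}$ and $\kappa^3s=\rho_+x\lambda^{-2}$. By Lemmas A.1 and A.3 and the table, Phases I and III together read $O(\lambda^{-2}(d\ell+\rho_+n))$ entries. Phase II reads
$$O\Big(\lambda^{-2}\sum_{K=1}^N\big[d(\ell+K)(4^{-K}+x)+\rho_+nx\big]\Big)$$
entries. Now $N=\lceil\log_2(\kappa/\sqrt x)\rceil$, and $x\log(1/x)$ and $x\log^2(1/x)$ are bounded. Therefore
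$$xN=O(\log(2\kappa)),\qquad xN^2=O(\log^2(2\kappa))=O(\ell\log(2\kappa)).$$
This proves the bound on $Q$.

Apart from screening, each step uses $O(\kappa^2s)$ columns and costs $O(\kappa^2ns)$ operations. The steps of Phase II thus cost $O(\kappa^3nsN)$, which is within the bound on $Q$. The overhead of $O(n)$ per call is also covered, since Phase I makes $O(\kappa^2s)$ calls and the later phases make $O(1)$ calls per step. Adding the steps of Phase I and $O(\kappa\log(2/\varepsilon))$ steps of Phase III gives the arithmetic bound. ∎

## C Proof of Theorem 3.5

The hypotheses imply $d\ge16$, $\lambda^2\le c_0$ and $s\log d\le c_0n/576$. We take $c_0$ small enough for the numerical comparisons below. In particular, $s\le d/2$ and $m\lambda^2\le1/8$.

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2\exp(-t^2/2)$.

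**Step 1: Random instances.** For (i), let $y$ be the all-ones vector. For (ii), let $y\sim N(0,I_n)$. Let $G$ be an independent $n\times d$ standard Gaussian matrix, and put $a=10\lambda$. For $|S|\le s$, let $\mathbb P_S$ be the law of $(X,y)$ with
$$X=a\,y\mathbf 1_S^\top+G/\sqrt2,\qquad\text{that is,}\qquad A=a\,b\mathbf 1_S^\top+G/\sqrt{2n}.$$
For $T\subseteq S$, let $\theta^T$ minimize $\mathcal F$ among vectors supported in $T$, and let $u^T$ be its normalized residual. Both are chosen as functions of $(A_T,b)$. Let $\theta^*$ be the least squares fit of $b$ on $A_S$, and let $e$ be its residual.

With probability at least $1-1/d$, the following three events hold.

1. $0.8\le\|b\|\le1.25$.
2. Every submatrix of $G/\sqrt{2n}$ with at most $m$ columns has its singular values in $[0.6,0.8]$.
3. $|G_j^\top u|/\sqrt{2n}\le\lambda/8$ for $j\notin S$ with $u\in\{e/\|e\|,u^S\}$, and for $j\in S$ with $u\in\{b/\|b\|,u^{S\setminus\{j\}}\}$.

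The first two follow from the singular value bound with $t=\sqrt n/10$ and a union bound over at most $d^m$ sets. In the third, $u$ is independent of $G_j$. So each of its $2d$ inequalities fails with probability at most $2\exp(-n\lambda^2/64)\le2d^{-9}$.

On these events the instance lies in $\mathcal P$. Indeed, the rank-one part of $A$ has norm at most $12.5\lambda\sqrt s\le0.1$, which gives Assumption 3.3. Next, $\|A_S^\top b\|\le13\lambda\sqrt s\|b\|$, so the projection of $b$ on the range of $A_S$ has norm at most $26\lambda\sqrt s\|b\|\le\|b\|/2$. Hence
$$\|r(\theta)\|\ge\|e\|\ge\|b\|/2\qquad\text{for all $\theta$ supported in }S.\tag{C.1}$$
Assumption 3.2 now follows from $A_S^\top e=0$ and the third event.

**Step 2: The minimizer reveals $S$.** We stay on the three events. For $j\notin S$ we have $|A_j^\top u^S|\le\lambda$. So $\theta^S$ satisfies the optimality conditions of (1.1), and $\hat\theta=\theta^S$.

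Fix $j\in S$ and put $T=S\setminus\{j\}$. The optimality conditions for $\theta^T$ and (C.1) give $b^\top u^T=\mathcal F(\theta^T)\ge\|b\|/2$. Hence
$$A_j^\top u^T\ge a\|b\|/2-\lambda/8\ge2\lambda.$$
For any $r\ne0$ and any real $t$, concavity of the square root gives
$$\|r-tA_j\|\le\|r\|-t\frac{A_j^\top r}{\|r\|}+\frac{t^2}{2\|r\|}.\tag{C.2}$$
Apply (C.2) at $\theta^T$ with $t=\lambda\|r(\theta^T)\|$. With (C.1), this gives
$$\mathcal F(\hat\theta)\le\mathcal F(\theta^T)-\lambda^2\|b\|/4.$$
Apply it at $\hat\theta$ with $t=-\hat\theta_j$. The linear term cancels the change in the penalty, and the new point is supported in $T$. So
$$\mathcal F(\theta^T)\le\mathcal F(\hat\theta)+\hat\theta_j^2/\|b\|.$$
It follows that $|\hat\theta_j|\ge\lambda\|b\|/2$.

Let $\hat S$ be the set of coordinates at which the solver's output exceeds $\lambda\|b\|/4$ in absolute value. Since $1/d\le\delta$, we have shown that
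$$\mathbb P_S(\hat S=S)\ge1-2\delta\ge7/8\qquad\text{for all }|S|\le s.\tag{C.3}$$

**Step 3: Change of measure.** Take $|T|=s-1$ and $j\notin T$. Given $y$, the entries of $X$ are independent under both $\mathbb P_T$ and $\mathbb P_{T\cup\{j\}}$. The two laws differ only in column $j$, whose $i$-th entry has Kullback–Leibler divergence $a^2y_i^2$. By the chain rule, the divergence between the two laws of the solver's transcript is
$$D_{T,j}=a^2\,\mathbb E_T\sum_{i:\ (i,j)\text{ is read}}y_i^2.$$
Put $p_{T,j}=\mathbb P_{T\cup\{j\}}(\hat S=T)$. Data processing for the event $\{\hat S=T\}$ and (C.3) give
$$D_{T,j}\ge\tfrac78\log(1/p_{T,j})-\log2.$$
For each $S$ of size $s$, the events $\{\hat S=S\setminus\{j\}\}$, $j\in S$, are disjoint, and all are errors under $\mathbb P_S$. So the average of $p_{T,j}$ over all pairs $(T,j)$ is at most $2\delta/s$. By Jensen's inequality and $s/\delta\ge16$, the average of $D_{T,j}$ is at least
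$$\tfrac78\log\frac s{2\delta}-\log2\ge\tfrac14\log\frac s\delta.$$
There are at least $d/2$ indices $j\notin T$. Summing over them, we find a set $T$ with
$$\mathbb E_T\sum_{(i,j)\text{ read}}y_i^2\ge\frac{d\log(s/\delta)}{800\lambda^2}.\tag{C.4}$$

**Step 4: Parts (i) and (ii).** In (i), the left side of (C.4) is the expected number of entries read. Instances outside $\mathcal P$ contribute at most $nd\cdot d^{-1}\le d$ to it. This is at most half of the right side, because $\lambda^2\le c_0$. Part (i) follows.

In (ii), the rows of $[X,y]$ are i.i.d. and jointly Gaussian, and the design has covariance $\Sigma=I/2+a^2\mathbf 1_T\mathbf 1_T^\top$. So $y$ follows a linear model with independent Gaussian noise. Its coefficient vector $a\Sigma^{-1}\mathbf 1_T$ is supported in $T$.

For $t>0$ we have $y_i^2\le t+(y_i^2-t)_+$ and $\mathbb E(y_i^2-t)_+\le4\exp(-t/2)$. So the left side of (C.4) is at most
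$$t\,\mathbb E_T[\text{number of entries read}]+4nd\exp(-t/2).$$
Taking $t=2\log(6400n\lambda^2)$ makes the last term $d/(1600\lambda^2)$, and (ii) follows.

**Step 5: Part (iii).** Let $y$ be the all-ones vector, so that $\|b\|=1$, and let $S=\emptyset$. By the estimates of Step 1, there is a matrix $A$ whose sparse singular values at level $m$ lie in $[0.6,0.8]$, with $|A_k^\top b|\le\lambda/8$ for all $k$ and $|A_k^\top A_j|\le\lambda/8$ for all $k\ne j$. This instance lies in $\mathcal P$, and its minimizer is zero.

Suppose the solver leaves at least $n/2$ entries of some column $j$ unread. Add a constant to these entries so that $A_j^\top b$ increases by $4\lambda$. The column moves by at most $6\lambda$ in norm, so Assumption 3.3 still holds. Now $3.8\lambda\le A_j^\top b\le4.2\lambda$, and $|A_k^\top A_j|\le7\lambda$ for $k\ne j$. For $0\le t\le17\lambda$ and $k\neq j$,
$$|A_k^\top(b-tA_j)|\le\lambda/8+119\lambda^2\le\lambda\|b-tA_j\|/6.$$
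The least squares coefficient of $b$ on $A_j$ lies in this range of $t$, so the new instance is in $\mathcal P$. The minimizer of $\mathcal F$ along coordinate $j$ is positive and smaller than that coefficient. By the last display, it is the global minimizer. Its value $t$ satisfies
$$t\ge t\|A_j\|^2=A_j^\top b-\lambda\|b-tA_j\|\ge2.8\lambda.$$
The solver gives the same output on both instances, so it is wrong on one of them. Hence it reads more than half of every column. ∎

## D Proofs of Theorems 3.7 and 4.1

**Theorem 3.7.** If $\|v\|_0\le m$, then $\|v\|_1^2\le m\|v\|^2$. So Assumption 3.3 follows from Assumption 3.6 when $c$ is small.

The sub-Gaussian tail bound gives $\|A^\top\xi\|_\infty\le2\sigma\sqrt{\log d}$ with probability at least $1-2/d$. It also gives $\mathbb E\xi_i^4\le16\sigma^4$. The lower tail bound for sums of independent nonnegative variables then yields
$$\mathbb P\big(\|\xi\|^2\le n\sigma^2/4\big)\le\exp\Big(-\frac{(3n\sigma^2/4)^2}{2n\,\mathbb E\xi_i^4}\Big)\le\exp(-n/64).$$
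Outside these two failure events, $\|A^\top e\|_\infty/\bar\sigma=\|A^\top\xi\|_\infty/\|\xi\|\le\lambda/6$. Now apply Theorem 3.4 with $\lambda^{-2}=n/(576\log d)$ and $n\le d$. ∎

**Theorem 4.1.** By the singular value bound of Appendix C and a union bound, with probability at least $1-1/d$,
$$\tfrac12v^\top\Sigma v\le\|Xv\|^2/n\le2v^\top\Sigma v\qquad\text{whenever }\|v\|_0\le m.\tag{D.1}$$
After the columns are rescaled, this gives Assumption 3.3 for all $d$ regressions when $C$ is large.

The regression of column $i$ on the others has an $s$-sparse coefficient vector. The direction of its noise is uniform on the sphere and independent of the other columns. The inner product of that direction with a fixed unit vector exceeds $\lambda/6$ in absolute value with probability at most $2\exp(-n\lambda^2/72)=2d^{-5/2}$. So Assumption 3.2 holds for all regressions with probability at least $1-2d^{-1/2}$.

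Before rescaling, the noise equals $Xv$ for an $s$-sparse $v$ with $v_i=1$. By (D.1), each regression therefore has $\|y\|/\|\xi\|\le2\sqrt{\kappa_\Theta}$. Also $\bar\sigma\le2\|b\|=2$ by Lemma A.2(ii). Theorem 3.4 gives a cost of $O(nd+ns\log(2/\varepsilon))$ per regression, and a union bound over the $d$ runs finishes the proof. ∎

## E Proofs of Intermediate Lemmas in Appendix A

### E.1 Proof of Lemma A.1

The sample (2.1) has mean $A_j^\top v$ and second moment at most $\|A_j\|^2\|v\|^2\le\|v\|^2$. By Chebyshev's inequality, an average of $M$ samples has error at least $\beta/4$ with probability at most $1/4$.

If $j\in\mathcal H(v,\beta)$, each move of the counter is downward with probability at most $1/4$. By the gambler's ruin formula, the counter reaches zero with probability at most $3^{-\ell}$. An index is kept only after an exact evaluation. So the answer is wrong with probability at most $h3^{-\ell}$.

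Each of the $h$ columns in $\mathcal H(v,\beta/2)$ costs at most $2n$ reads. For the other columns, consider the tests without the cap of $n$ samples. The capped test reads at most twice as much, since it evaluates a column exactly only if the uncapped test would draw more than $n$ samples.

List the counter moves of these uncapped tests in order. Given the past, each is upward with probability at most $1/4$. The counters start with a total of at most $d\ell$ and never become negative. So if $8d\ell$ moves occur, at least $3.5d\ell$ of them are upward. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-9d\ell/16)\le3^{-\ell}$. Otherwise these columns cost at most $16d\ell M=O(d\ell q)$ reads.

Finally, the alias method (Vose, 1991) draws each row index in constant time after $O(n)$ preprocessing. ∎

### E.2 Proof of Lemma A.2

(i) Every $J\subseteq\mathcal H(v,\beta)$ with $1\le|J|\le m$ satisfies $|J|\beta^2<\|A_J^\top v\|^2\le\rho_+\|v\|^2$. This rules out $|J|=m$. So we may take $J=\mathcal H(v,\beta)$, unless that set is empty.

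(ii) Put $w=A(\theta^*-\theta)$, so that $r(\theta)=e+w$ and $\|w\|\ge\sqrt{\rho_-}\|\theta-\theta^*\|$. Then
$$|e^\top w|\le\frac{\lambda\bar\sigma}6\sqrt m\,\frac{\|w\|}{\sqrt{\rho_-}}\le\frac{\bar\sigma\|w\|}8.$$
Hence $\|r(\theta)\|^2\ge\frac78(\bar\sigma^2+\|w\|^2)$, which gives both claims. ∎

### E.3 Proof of Lemma A.3

The vector $\theta$ is always supported in $W$. We first prove two facts that hold as long as $|W\cup S^*|\le m$.

**Progress.** A step reduces $\|r\|^2$ by at least $\|A_W^\top r\|^2/\rho_+$. By the acceptance rule,
$$\|r_{\rm new}\|^2\le\Big(1-\frac1{16\kappa}\Big)\|r\|^2.\tag{E.1}$$

**Acceptance.** Suppose that $\|r\|\ge4\bar\sigma$, and that $U\subseteq S^*\setminus W$ satisfies $\sqrt{\rho_+}\,\|\theta^*_{(W\cup U)^c}\|\le\|r\|/4$. We claim that every $k\ge|U|$ passes the acceptance test.

We have $\|\theta^*-\theta\|\le\|r-e\|/\sqrt{\rho_-}\le1.25\|r\|/\sqrt{\rho_-}$. Split $\theta^*-\theta$ along $W\cup U$ in the identity $\|r\|^2=r^\top A(\theta^*-\theta)+r^\top e$. This gives
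$$\|r\|^2\le\|A_{W\cup U}^\top r\|\,\frac{1.25\|r\|}{\sqrt{\rho_-}}+\frac{\|r\|^2}4+\frac{\|r\|^2}4.$$
So $\|A_{W\cup U}^\top r\|^2\ge0.16\rho_-\|r\|^2$, which settles the case $k=0$.

For $k\ge1$, the screening level $\beta$ satisfies $k\beta^2=\rho_-\|r\|^2/16$. If $|V|=k$, then $\|A_V^\top r\|^2\ge k\beta^2$ and the test passes. Otherwise every $j\in U\setminus V$ has $|A_j^\top r|\le\beta$, and
$$\|A_{W\cup V}^\top r\|^2\ge0.16\rho_-\|r\|^2-k\beta^2\ge\rho_-\|r\|^2/16.$$
This proves the claim.

**Counting.** Let $H=\lceil16\kappa\log(64\kappa)\rceil$, so that $4H\le271\kappa^2$. Let $W_t$ and $r_t$ be the set and the residual after $t$ steps. We show by induction on $T$ that the values accepted in the first $T$ steps sum to at most $4Hs$.

Every accepted value is at most $2s$. So the statement for $T-1$ gives $|W_T|\le(4H+2)s$. Hence the two facts above and Lemma A.2(ii) apply up to time $T$.

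Take $t\le T-H$. By (E.1), $\|r_t\|\ge8\sqrt\kappa\,\|r_{t+H}\|$. Lemma A.2(ii) at time $t+H$ then gives
$$\|r_t\|\ge4\bar\sigma,\qquad\sqrt{\rho_+}\,\big\|\theta^*_{W_{t+H}^c}\big\|\le2\sqrt\kappa\,\|r_{t+H}\|\le\|r_t\|/4.$$
So the acceptance claim applies at time $t$ with $U_t=S^*\cap(W_{t+H}\setminus W_t)$. The value accepted at time $t$ is therefore at most $2|U_t|$.

Each element of $S^*$ lies in at most $H$ of the sets $U_t$, so these steps contribute at most $2Hs$. Fewer than $H$ steps remain, and each contributes at most $2s$. This completes the induction.

Thus $|W|\le4Hs\le271\kappa^2s$. The values tried in one sweep over $k$ sum to at most twice the last value tried. Including the final unsuccessful sweep, all values sum to at most $8Hs+4s$.

The bound on the number of steps follows from (E.1) and $\|r\|\ge\bar\sigma/2$. The acceptance claim with $U=S^*\setminus W$ shows that the phase cannot end while $\|r\|\ge4\bar\sigma$. The remaining claims follow from Lemma A.2(ii). ∎

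### E.4 Proof of Lemma A.4

If $|J|\le m$, the matrix $I-A_J^\top A_J/\rho_+$ has its eigenvalues in $[0,1-1/\kappa]$. So for $v$ supported in $J$,
$$\big\|[(I-A^\top A/\rho_+)v]_J\big\|\le(1-1/\kappa)\|v\|.\tag{E.2}$$
Put $\theta^+=\mathcal T_\tau(\theta)$ and $w=(I-A^\top A/\rho_+)(\theta-\theta^*)$. The vector being thresholded is $\theta^*+w+A^\top e/\rho_+$, and $\|A^\top e\|_\infty\le\lambda\bar\sigma/6\le\tau/5$.

If $j\notin S^*$ and $\theta_j^+\ne0$, then $|w_j|>0.8\tau/\rho_+$. Suppose there were $\tilde s$ such indices. Apply (E.2) to their union with the support of $\theta-\theta^*$. This gives $\tilde s<(18/0.8)^2\kappa^2s<512\kappa^2s$, a contradiction. So $\theta^+$ is sparse.

Next, $|\theta_j^+|\le|w_j|$ for $j\notin S^*$, and $|\theta_j^+-\theta_j^*|\le|w_j|+1.2\tau/\rho_+$ for $j\in S^*$. The error bound follows from (E.2) with $J=S^*\cup\operatorname{supp}\theta\cup\operatorname{supp}\theta^+$.

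Finally, $\mathcal H(r(\theta),\tau/4)\subseteq\mathcal H(A(\theta^*-\theta),\tau/20)$. By Lemma A.2(i), the latter set has at most $400\rho_+^2\|\theta-\theta^*\|^2/\tau^2\le360^2\kappa^2s$ elements. ∎

### E.5 Proof of Lemma A.5

**Invariance.** Assumption 3.3 gives $R\le\sqrt{\rho_+}R\le16\bar\sigma/\sqrt{2C_0}\le\bar\sigma/10$. So $\|r(\theta)-e\|\le\bar\sigma/10$ on $\mathcal B$, which gives the bounds on $\|r(\theta)\|$. Lemma A.4 therefore applies with $\tau=\lambda\|r(\theta)\|$. It shows that $\mathcal T(\theta)$ is sparse, and that
$$\|\mathcal T(\theta)-\theta^*\|\le(1-1/\kappa)R+1.32\lambda\bar\sigma\sqrt s/\rho_+\le R.$$

**Contraction.** Take $\theta,\theta'\in\mathcal B$. Let $J$ be the union of $S^*$ and the supports of $\theta,\theta',\mathcal T(\theta),\mathcal T(\theta')$. Then $|J|\le m$, and
$$\|A_J^\top r(\theta)\|\le\lambda\bar\sigma\sqrt m/6+\rho_+R\le0.9\lambda\bar\sigma\sqrt m\le\lambda\sqrt m\,\|r(\theta)\|.$$
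The same holds at $\theta'$. The gradient inequality for the convex function $\|r(\cdot)\|$ at these two points gives
$$\big|\|r(\theta)\|-\|r(\theta')\|\big|\le\lambda\sqrt m\,\|\theta-\theta'\|.\tag{E.3}$$
For scalars, $|\operatorname{soft}_a(z)-\operatorname{soft}_{a'}(z')|\le|z-z'|+|a-a'|$. Apply this to the coordinates in $J$, and use (E.2) and (E.3):
$$\|\mathcal T(\theta)-\mathcal T(\theta')\|\le\Big(1-\frac1\kappa+\frac{m\lambda^2}{\rho_+}\Big)\|\theta-\theta'\|\le\Big(1-\frac1{2\kappa}\Big)\|\theta-\theta'\|.$$

**The fixed point.** The set $\mathcal B$ is closed and nonempty, so $\mathcal T$ has a fixed point $\hat\theta\in\mathcal B$. Put $\hat u=r(\hat\theta)/\|r(\hat\theta)\|$ and $g=A^\top\hat u$. The fixed point equation says that $g\in\lambda\,\partial\|\hat\theta\|_1$. Hence $\mathcal F(\hat\theta)=\hat u^\top b$, and for every $\theta\in\mathbb R^d$,
$$\mathcal F(\theta)-\mathcal F(\hat\theta)=\big(\|r(\theta)\|-\hat u^\top r(\theta)\big)+\sum_j\big(\lambda|\theta_j|-g_j\theta_j\big).$$
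All terms on the right are nonnegative, so $\hat\theta$ is a minimizer.

Any minimizer $\theta$ makes all these terms vanish. So $r(\theta)$ is a multiple of $\hat u$, and $\theta$ is supported in $\{j:|g_j|=\lambda\}$. By Lemma A.4, this set has at most $m$ elements. For $v=\theta-\hat\theta$, the vector $Av$ is a multiple of $\hat u$, and
$$\sqrt{\rho_-}\,\|v\|\le\|Av\|=|g^\top v|\le\lambda\sqrt m\,\|v\|\le\sqrt{\rho_-/2}\,\|v\|.$$
Thus $v=0$, and the minimizer is unique.

For $\theta\in\mathcal B$, combining (E.3) with $\|\theta-\hat\theta\|_1\le\sqrt m\|\theta-\hat\theta\|$ gives $\mathcal F(\theta)-\mathcal F(\hat\theta)\le2\lambda\sqrt m\,\|\theta-\hat\theta\|\le2\|\theta-\hat\theta\|$. ∎
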